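# Breiman's Bias Beyond the Gini Limit: Exact Kernel K-means Optima and Sharp Bandwidth Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gini Bias Theorem of Tang, Ben Ayed, Marin and Boykov [16] says that the continuous Gini criterion, a zero-bandwidth surrogate for kernel K-means, separates the density mode from the remaining data. We study the kernel K-means energy itself, with bandwidths that need not be small. For standard Gaussian data in high dimension $N$ we determine the exact shape of every optimal bipartition. It is a ball around the mode for all $0<\sigma^2\le(\frac12-\varepsilon)N$, and a half-space for all $\sigma^2\ge(\frac12+\varepsilon)N$. For $K$ clusters and i.i.d. sub-Gaussian features we find a second threshold, $\sigma\asymp N^{1/4}$. Below it, all clusters but one have vanishing mass, and we compute the exact exponent. The collapse follows from a bound valid for arbitrary data, and it also affects arbitrarily well separated mixtures.

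## 1. Introduction and Motivation

Kernel K-means splits data with distribution $\mu$ on $\mathbb R^N$ into clusters $S^0,\dots,S^{K-1}$ by maximizing the average association

$$L=\sum_{i=0}^{K-1}A(S^i),\qquad A(S)=\frac1{\mu(S)}\iint_{S\times S}k(x,y)\,d\mu(x)\,d\mu(y),\tag{1}$$

with $A=0$ on null sets. Unless stated otherwise, $k(x,y)=e^{-|x-y|^2/2\sigma^2}$. We write $w_i=\mu(S^i)$ and

$$Tv=\int k(\cdot,y)v(y)\,d\mu(y),\qquad Q(v)=\langle v,Tv\rangle_\mu,\qquad f=T1,\qquad M=Q(1).$$

Up to normalization, $f$ is the Parzen density of the data and $M$ is its mean. For a finite signed measure $\alpha$ we also write $Q(\alpha)=\iint k\,d\alpha\,d\alpha$. This is the squared norm of $\int k(\cdot,y)\,d\alpha(y)$ in the reproducing kernel Hilbert space $\mathcal H$, so

$$\Big(\int h\,d\alpha\Big)^2\le\|h\|_{\mathcal H}^2\,Q(\alpha).\tag{2}$$

Splitting a cluster into parts $B,B'$ gains

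$$A(B)+A(B')-A(B\cup B')=\frac{\mu(B)\mu(B')}{\mu(B\cup B')}\,Q\Big(\frac{1_B}{\mu(B)}-\frac{1_{B'}}{\mu(B')}\Big).\tag{3}$$

Optimal partitions exist. Indeed, $Q(v)/\int v\,d\mu$ is convex and weak-* continuous on $\{0\le v\le1\}$, so the maximum over fractional partitions is attained at an extreme point. We identify sets that differ by a null set.

### 1.1. The Gini limit

If $\mu$ has a density $\rho$, replacing $T$ by multiplication by $\rho$ turns (1) into the Gini criterion. For $K=2$, Theorem 1 of [16] shows that its supremum $\int\rho^2+\sup\rho$ is approached by shrinking superlevel sets of $\rho$. This extends Breiman's theorem for histograms [3] and accounts for the tight clusters seen in [14].

The passage from (1) to the Gini criterion is an approximation that assumes a narrow kernel. For wider kernels, [16] reports empirically that the bias fades. We ask whether a superlevel set is ever exactly optimal for (1), and how wide the kernel must be for the bias to end.

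### 1.2. Previous analysis of kernel clustering

**Density biases:** Marin et al. [10] develop the Gini theorem, remark on $K>2$, and propose density equalization. Their link to (1) remains an approximation for small bandwidths. Vankadara et al. [17] construct particular well separated mixtures on which kernel K-means fails.

**High dimensions:** El Karoui [6] and Couillet and Benaych-Georges [5] expand kernel matrices for $\sigma^2\asymp N$ into terms involving $|x|^2$ and $x\cdot y$. Comparing these terms suggests the value $N/2$ below, but such expansions do not identify the optimal partition exactly. Recovery of Gaussian mixtures with a dot-product kernel is studied in [18], and eigenfunctions of $T$ in [15].

**Noise stability:** For Gaussian data, (1) combines a noise stability term, which favors half-spaces [2, 11], with a density term, which favors balls. We use polarization [1] and second variations in the manner of [4, 8, 9]. Comparison with infinitesimal rotations is a standard device for proving symmetry of stable solutions.

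### 1.3. Summary of contributions

Our main result, Theorem 1, shows that for high-dimensional Gaussian data a superlevel set is exactly optimal until $\sigma$ approaches half the typical distance between data points. Theorem 2 holds for arbitrary data and contains the Gini theorem. Theorem 3 treats $K$ clusters and non-Gaussian features, and gives the cluster sizes. To our knowledge, the exact optima and the collapse threshold are new.

| bandwidth | optimal cluster | its mass as $N\to\infty$ |
|---|---|---|
| $\sigma_0\le\sigma\ll N^{1/4}$ | ball around the mode | $e^{-(1+o(1))NI(\sigma)}$ |
| $\sigma\asymp N^{1/4}$ | ball around the mode | bounded away from 0 and 1 |
| $N^{1/4}\ll\sigma$ and $\sigma^2\le(\frac12-\varepsilon)N$ | ball around the mode | $\frac12+o(1)$ |
| $\sigma^2\ge(\frac12+\varepsilon)N$ | half-space | $\frac12$ |

Table 1: Kernel 2-means on standard Gaussian data. The rate $I(\sigma)\asymp\sigma^{-4}$ is defined in Sec. 4.

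Theorems 1 and 3 concern global optima of the population energy in high dimension. We do not resolve the window $\sigma^2=(\frac12+o(1))N$.

## 2. Exact Optima for Gaussian Data

**Theorem 1. (Ball or half-space)** *For every $\varepsilon>0$ there is $N_0$ such that the following holds for all $N\ge N_0$, $\mu=\mathcal N(0,I_N)$ and $K=2$.*

*(a) If $0<\sigma^2\le(\frac12-\varepsilon)N$, every optimal partition consists of a centered ball $\{\rho>\mathrm{const}\}$ and its complement.*

*(b) If $\sigma^2\ge(\frac12+\varepsilon)N$, the optimal partitions are exactly the cuts by hyperplanes through the origin.*

*Proof.* See Appendix A.

The optimization is over all measurable partitions, and $N_0$ does not depend on $\sigma$. In high dimension the optimal boundary is thus a density contour up to the critical window, and it passes through the mode beyond that window.

## 3. Generalization to Arbitrary Data and Kernels

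In this section $k$ is any bounded, continuous, nonnegative p.s.d. kernel, and $\mu$ is any probability measure, including that of a finite data set. The quantity

$$\Delta(h)=\inf_{C\subset\mathbb R,\ 1\le|C|\le K-1}\ \sup_{t>0}\ t^2\,\mu\{\operatorname{dist}(h,C)\ge t\}$$

measures how far a function $h$ is from taking only $K-1$ values.

**Theorem 2. (General bias bounds)**

*(a) Let $\Lambda\ge\sup_SA(S)$. Every partition with largest cluster $S^0$ satisfies*

$$L+(\Lambda-M)\frac{1-w_0}{w_0}+\sum_{i\ge1}\Big(1-\frac{w_i}{w_0}\Big)\big(\Lambda-A(S^i)\big)\le M+(K-1)\Lambda.$$

*For the Gini criterion this holds with equality.*

*(b) Let $\|h\|_{\mathcal H}\le1$. In every optimal partition, all clusters but one have $A(S^i)\ge\Delta(h)/(4K)$. The mean of $f$ on each of them obeys the same bound, and their total mass is at most $4KM/\Delta(h)$.*

*Proof.* See Appendix B.

For the Gini criterion with a bounded continuous density on $\mathbb R^N$, take $\Lambda=\sup\rho>M$. Part (a) says that the supremum $M+(K-1)\Lambda$ is approached exactly when $K-1$ clusters have mass tending to zero and mean density tending to $\sup\rho$. The case $K=2$ gives the theorem of [16].

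Part (b) makes no assumption on the bandwidth. With $h=f/\sqrt M$, it bounds the mass outside one cluster by $4K/\Delta(f/M)$. On a finite data set this depends only on the row sums of the kernel matrix.

## 4. Cluster Sizes for Independent Features

Let $\mu=\mu_1^{\otimes N}$, where $\mu_1$ is a fixed sub-Gaussian law with a density, mean 0 and variance 1. Let $\kappa=\operatorname{Var}_{\mu_1}(x^2)$. Let $\psi>0$ be the top eigenfunction of the one-dimensional Gaussian kernel operator, with $\int\psi^2d\mu_1=1$. Define

$$I(\sigma)=\int\psi^2\log\psi^2\,d\mu_1,\qquad s=\frac{\sqrt{\kappa N}}{2\sigma^2},\qquad Z_N=\frac{|x|^2-N}{\sqrt{\kappa N}}.$$

**Theorem 3. (Collapse threshold)** *Fix $K\ge2$ and $\sigma_0>0$. Consider optimal partitions as $N\to\infty$, with $\sigma=\sigma_N\ge\sigma_0$.*

*(a) If $\sigma=o(N^{1/4})$, all clusters but one have mass*

$$w_i=\exp\big(-(1+o(1))\,NI(\sigma)\big),\qquad\text{where } I(\sigma)\asymp\sigma^{-4}.$$

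*On each of them the mean of $f$ is at least $e^{cN/\sigma^4}M$, for a constant $c>0$.*

*(b) Suppose $s\to s_*\in[0,\infty)$ and $\sigma^2=o(N)$. Every subsequence has a further subsequence along which, after relabeling,*

$$\mu\big(S^i\,\triangle\,\{z_i<Z_N\le z_{i+1}\}\big)\to0$$

*for some $-\infty=z_0<z_1<\dots<z_K=\infty$. For a standard normal $Z$, these intervals give an optimal K-means partition of $e^{-s_*Z}$, or of $Z$ if $s_*=0$. In particular, the clusters are asymptotically concentric shells and none collapses.*

**Corollary 1.** *Let $\mu$ be a mixture, with fixed positive weights, of finitely many product laws as above. Each may be scaled by a fixed factor and moved by an arbitrary rigid motion. If $\sigma_0\le\sigma=o(N^{1/4})$, then for large $N$ every optimal partition has a cluster of mass at least $1-e^{-cN/\sigma^4}$.*

*Proof.* See Appendix C for both statements.

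For example, given $K$ unit Gaussians at arbitrarily large distances, kernel K-means with such a bandwidth puts almost all of every component into the same cluster.

## APPENDIX A (proof of Theorem 1)

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines.

### A.1. Optimality conditions

Put $r=1/(1+\sigma^2)$ and let $G$ be a standard normal vector. Completing the square gives $T=fP$, where

$$f(x)=(1-r)^{N/2}e^{-r|x|^2/2},\qquad Pv(x)=\mathbf E\,v(rx+\sqrt{1-r}\,G),\qquad M=\Big(\frac{1-r}{1+r}\Big)^{N/2}.$$

Let $g=f/M$ and $\gamma=g\mu$. Under $\gamma$, the vector $\xi=\sqrt{1+r}\,x$ is standard normal, and $P$ is the Ornstein–Uhlenbeck operator with correlation $r$. Hence $Q(v)=M\sum_{j\ge0}r^jW_j(v)$, where $W_j(v)$ is the squared $L^2(\gamma)$ norm of the Hermite component of degree $j$.

For a set $S$ write $w=\mu(S)$ and $p=\gamma(S)$. By (3), the partition $(S,S^c)$ has

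$$L-M=\frac{Q(1_S-w)}{w(1-w)}=M\,\frac{(p-w)^2+\sum_{j\ge1}r^jW_j(1_S)}{w(1-w)}.\tag{A-1}$$

Let $J>0$ be the maximum of (A-1). Then

$$F(S):=Q(1_S-w)-Jw(1-w)\le0,$$

with equality for optimal sets. Associate with $S$ the function and level

$$U=T(1_S-w),\qquad t=M(p-w)+(1-2w)J/2.$$

For any other set $E$, put $d=1_E-1_S$ and $a=\int d\,d\mu$. Expansion gives

$$F(E)-F(S)=2\langle U-t,d\rangle_\mu+Q(d-a)+Ja^2.\tag{A-2}$$

From now on $S$ is optimal. The last two terms of (A-2) are nonnegative, so $\langle U-t,d\rangle_\mu\le0$ for every $E$. The function $U$ is real analytic, nonzero, and vanishes at infinity, so its level sets are null. Therefore

$$S=\{U>t\}.$$

Passing to the complement changes the signs of $U$ and $t$. If $t>0$, then $S$ is bounded.

**Lemma 1.** *Let $m=\int_Sx\,d\mu$. If $m=0$, then $U$ is radial. Otherwise, on each centered sphere, $U$ is a strictly decreasing function of the angle to $m$.*

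*Proof.* For a unit vector $v$, let $x^v$ be the reflection of $x$ in $v^\perp$, and let $H=\{x\cdot v>0\}$. Split $1_S=e+o$ into even and odd parts under this reflection. Then $Q(1_S-w)=Q(e-w)+Q(o)$, and

$$Q(o)=2\iint_{H\times H}\big(k(x,y)-k(x,y^v)\big)\,o(x)o(y)\,d\mu\,d\mu.$$

The kernel in this integral is strictly positive. Replacing $o$ by $|o|\operatorname{sign}(x\cdot v)$ gives another indicator with the same mass. By optimality, $o$ therefore has one sign on $H$.

Since $m\cdot v=2\int_H(x\cdot v)\,o\,d\mu$, it follows that $U(x)-U(x^v)=2To(x)$ is positive on $H$ if $m\cdot v>0$, and zero if $m\cdot v=0$. For distinct $x,y$ with $|x|=|y|$, apply this to $v=(x-y)/|x-y|$. ∎

**Lemma 2.** *Let $N\ge5$, $\eta=2/(N-2)$ and $\zeta(x)=e^{-\eta r|x|^2/2}$. Suppose $t>0$ and $S$ is not a centered ball. Then some probability measure $\alpha$ on the closure of $S$ satisfies*

$$(1-r)\,Q(\zeta\alpha)+M+J\le2\int f\,d\alpha.\tag{A-3}$$

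*Proof.* We enlarge $S$ to $E_\delta$ by moving part of its boundary by $\delta$ in one coordinate, either an angle or a radius. Let $\partial$ be the derivative in that direction. In both cases below, dominated convergence shows that $\delta^{-1}(1_{E_\delta}-1_S)\mu$ tends weakly to a nonzero positive measure $\beta$.

Since $U=t$ on the boundary, the first term of (A-2) is $\delta^2\int\partial U\,d\beta+o(\delta^2)$. Writing $|\beta|$ for total mass, we obtain

$$\int\partial U\,d\beta+Q(\beta)-2|\beta|\int f\,d\beta+(M+J)|\beta|^2\le0.$$

The lemma follows with $\alpha=\beta/|\beta|$ once we show

$$\int\partial U\,d\beta+Q(\beta)\ge(1-r)\,Q(\zeta\beta).\tag{A-4}$$

*Case $m\ne0$.* Take $m$ along $e_1$ and write $x=R(\cos\theta,\omega\sin\theta)$ with $\omega\in\mathbb S^{N-2}$. By Lemma 1, $S=\{\theta<\Theta(R)\}$. The radii with $0<\Theta(R)<\pi$ have positive measure, because $m\ne0$. On those radii replace $\Theta$ by $\min(\Theta+\delta,\pi)$. Then $\partial=\partial_\theta$, and $\beta$ lives on the rims of the caps and is uniform in $\omega$.

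Fix $x$ and consider the rotation field in the plane spanned by $e_1$ and $(0,\omega_x)$. It equals $\partial_\theta$ at $x$, and its $\theta$-component at $y$ is $\omega_x\cdot\omega_y$. Both $k$ and $\mu$ are rotation invariant, so the divergence theorem on each sphere gives

$$\partial_\theta U(x)=-\int k(x,y)\,\omega_x\cdot\omega_y\,d\beta(y).$$

The left side of (A-4) is therefore $\iint k(x,y)(1-\omega_x\cdot\omega_y)\,d\beta\,d\beta$.

Fix both radii. The variable $q=\omega_x\cdot\omega_y$ has density proportional to $(1-q^2)^{(N-4)/2}$. The kernel is proportional to $e^{zq}$, with $0\le z\le|x||y|/\sigma^2$. Integration by parts gives

$$(N-2)\,\mathbf E[qe^{zq}]=z\,\mathbf E[(1-q^2)e^{zq}]\le2z\,\mathbf E[(1-q)e^{zq}].$$

Hence $\mathbf E[(1-q)e^{zq}]\ge\mathbf E[e^{zq}]/(1+\eta z)$. Now (A-4) follows from

$$1+\eta z\le(1+\sigma^{-2})(1+\eta r|x||y|)\le\frac1{(1-r)\zeta(x)\zeta(y)}.$$

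*Case $m=0$.* Here $U$ is radial and analytic, so $S$ is a finite union of separated shells. Let $\beta$ and $\beta'$ be $\rho$ times surface measure on their inner and outer boundary spheres, respectively. Since $S$ is not a ball, $\beta\ne0$. Move the inner spheres toward the origin, so that $\partial=-\partial_R$.

Differentiate $U=f\,(P1_S-w)$ using $\nabla P=rP\nabla$. With $\hat x=x/|x|$, this gives on $\partial S$

$$\partial_RU(x)=-r|x|\,t+r\int k(x,y)\,\hat x\cdot\hat y\,d\beta(y)-r\int k(x,y)\,\hat x\cdot\hat y\,d\beta'(y).$$

The last integral is nonnegative, because on each sphere $k$ increases with $\hat x\cdot\hat y$. Thus $\int\partial_RU\,d\beta\le rQ(\beta)$. Since $Q(\beta)\ge Q(\zeta\beta)$, we get (A-4). ∎

It suffices to prove Theorem 1 eventually along any sequence of pairs $(N,\sigma)$ with $N\to\infty$. Passing to subsequences, we may assume that either $\sigma^2=o(N)$ or $Nr/2\to\tau<\infty$. In the second case, $\tau>1$ in part (a) and $\tau<1$ in part (b).

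### A.2. Bandwidths with $\sigma^2=o(N)$

Evaluating $Q$ on a Gaussian measure gives

$$\|e^{-b|x|^2/2}\|_{\mathcal H}^2=\big(b\sigma^2(2-b\sigma^2)\big)^{-N/2},\qquad0<b\sigma^2\le1.\tag{A-5}$$

**The range $\sigma>N^{-12}$:** We first show that

$$\sigma^2J/M\to\infty.\tag{A-6}$$

If $\sigma$ stays bounded, the ball $\{|x|^2\le N/(1+r)\}$ has $p\to\frac12$ and $w\le e^{-cN}$, so $J/M\ge ce^{cN}$. If $\sigma\to\infty$, the local limit theorem shows that the ball $\{|x|^2\le N\}$ has

$$p-w=\mathbf P\big(N<\chi_N^2\le(1+r)N\big)\ge c\min(r\sqrt N,1),$$

so $J/M\ge c\min(Nr^2,1)$. Either bound gives (A-6).

Next, $t\ne0$. Otherwise choose the cluster with $w\ge\frac12$, so that $p-w=(2w-1)J/(2M)\ge0$. Then (A-1) yields

$$\frac JM\,w(1-w)\le(p-w)^2+rp(1-p)\le(p-w)(1-w)+rw(1-w).$$

This simplifies to $J/M\le2r$, contrary to (A-6). We may therefore assume $t>0$.

Suppose $S$ is not a centered ball. Formula (A-5) with $b=r(1-\eta)$ gives

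$$\|f/\zeta\|_{\mathcal H}^2=M\Big[(1-\eta)\Big(1+\eta\,\frac{1-r}{1+r}\Big)\Big]^{-N/2}\le M(1-\eta^2-2r\eta)^{-N/2}\le M\Big(1+Cr+\frac CN\Big).$$

Put $M'=\|f/\zeta\|_{\mathcal H}^2/(1-r)$ and $y=\int f\,d\alpha$. By (2) and (A-3),

$$M+J\le2y-y^2/M'\le M'.$$

Hence $J/M\le C(\sigma^{-2}+1/N)$, which again contradicts (A-6).

**The range $\sigma\le N^{-12}$:** Put $\delta=\sigma^{1/4}$ and $f_0=f(0)\le\sigma^N$. Let $B$ be the centered ball of radius $\sigma^{1/3}$.

The smaller ball $(1-\sqrt\sigma)B$ carries at least a fraction $1-N\sqrt\sigma\ge1-\delta$ of $\mu(B)$. On it we have $f\ge(1-\delta)f_0$ and

$$P1_B\ge1-\mathbf P(\sigma|G|>\sigma^{5/6})\ge1-N\sigma^{1/3}\ge1-\delta.$$

Thus $A(B)\ge(1-3\delta)f_0$. Also $A(B^c)\ge Q(1-1_B)\ge M-2\delta f_0$, since $\mu(B)\le\delta$. Therefore $J\ge(1-5\delta)f_0$.

Let $S$ be the smaller optimal cluster. Since $M\le f_0/2$, Theorem 2(a) with $\Lambda=f_0$ gives $w\le10\delta$. It follows that $t\ge(1-C\delta)f_0/2>0$.

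Let $x$ be a point of the closure of $S$ with the largest norm $R$, so that $S\subset\{y\cdot\hat x\le R\}$. Writing $\Phi$ and $\varphi$ for the standard normal distribution function and density,

$$t=U(x)\le f(x)\,\Phi(\sqrt{1-r}\,R)\le\tfrac12f_0\,e^{\sigma R-rR^2/2}.$$

Consequently $R\le C\sqrt\delta\le R_0:=\sigma^{1/9}$.

Suppose $S$ is not a centered ball, and let $h=e^{-|x|^2/2R_0^2}$. Then $h\zeta\ge\frac12$ on the closure of $S$, and $\|h\|_{\mathcal H}^2\le(R_0/\sigma)^N$ by (A-5). Since $1-r\ge\sigma^2/2$, inequalities (2) and (A-3) give

$$\tfrac18\,\sigma^{2+8N/9}\le2\sigma^N.$$

This is false for large $N$.

### A.3. Bandwidths with $Nr/2\to\tau<\infty$

In this subsection put $s=r\sqrt{N/2}$. Then $r=O(1/N)$ and $s^2=(\tau+o(1))r$. Expectations are taken under $\gamma$.

**Lemma 3.** *We have $w,p\to\frac12$ and $J/(Mr)\to\frac2\pi\max(\tau,1)$. Moreover:*

*(i) if $\tau>1$, then $|p-w|\sim s/\sqrt{2\pi}$ and $Q(1_S-p)=o(Mr)$;*

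*(ii) if $\tau<1$, then $\gamma(S\triangle H)\to0$, where $H=\{\xi\cdot\tilde m>0\}$ and $\tilde m=\mathbf E[\xi1_S]$.*

*Proof.* Let $Z=(|\xi|^2-N)/\sqrt{2N}$. Direct integration gives

$$\mathbf E(1/g-1)^2=(1-r^2)^{-N/2}-1\sim s^2,\qquad\mathbf E[(1/g-1)Z]=s.$$

Hence $\|1/g-1-sZ\|_2=o(s)$. With $b=\mathbf E[Z1_S]$, we get $w-p=sb+o(s\sqrt p)$. In addition, $W_1(1_S)=|\tilde m|^2$ and $\sum_{j\ge2}r^jW_j(1_S)\le r^2p$. These estimates hold for every set. Testing (A-1) on $\{Z<0\}$ and $\{\xi_1>0\}$ gives

$$\liminf J/(Mr)\ge\tfrac2\pi\max(\tau,1).\tag{A-7}$$

We have $p\le g(0)w\le Cw$, and Hölder's inequality gives $b^2+|\tilde m|^2\le Cp^{3/2}$. So $w\to0$ along a subsequence would force $J/(Mr)\to0$. The same argument applies to the complement. Thus $w$ stays away from 0 and 1, and

$$\frac J{Mr}=\frac{\tau b^2+|\tilde m|^2}{p(1-p)}+o(1).\tag{A-8}$$

Any sequence of unit-variance linear combinations of $Z$ and $\xi$ is asymptotically standard normal, as one sees by rotating the linear part to $\xi_1$. The integral of such a combination over a set of mass $p$ is largest on a superlevel set. Hence

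$$b^2+|\tilde m|^2\le\varphi(\Phi^{-1}(p))^2+o(1),\qquad\text{while}\qquad\varphi(\Phi^{-1}(p))^2\le\tfrac2\pi\,p(1-p).\tag{A-9}$$

The second inequality is strict on $(0,1)$ except at $p=\frac12$. Indeed, the right side minus the left vanishes at 0 and 1 and has a double zero at $\frac12$. Its second derivative is $2-\frac4\pi-2\Phi^{-1}(p)^2$, so it is strictly convex near $\frac12$ and concave farther out.

Comparing (A-7), (A-8) and (A-9) gives $p\to\frac12$ and the limit of $J/(Mr)$. If $\tau>1$, it also gives $\tilde m\to0$ and $|b|\to\varphi(0)$, proving (i). If $\tau<1$, it gives $|\tilde m|\to\varphi(0)$. Taking $\tilde m$ along $e_1$, we then have $\mathbf E[1_{S\triangle H}|\xi_1|]=\varphi(0)-|\tilde m|\to0$, proving (ii). ∎

**Exact ball for $\tau>1$:** Here $r\asymp1/N$ and $M\asymp1$. Choose the cluster with $p>w$, so that $p-w\asymp N^{-1/2}$.

By Lemma 3, the function $U-(p-w)f=T(1_S-p)$ has $\mathcal H$-norm $o(N^{-1/2})$. Every $v\in\mathcal H$ satisfies $|v|\le\|v\|_{\mathcal H}$ and $|\nabla v|\le\|v\|_{\mathcal H}/\sigma$. Since $t=M(p-w)+O(1/N)$, we get, uniformly on $\mathbb R^N$,

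$$\frac{U-t}{M(p-w)}=g-1+o(1),\qquad\nabla U=(p-w)\nabla f+o(1/N).$$

Also $\log g=r(N-|x|^2)/2+o(1)$. So there is an annulus $|x|=(1+o(1))\sqrt N$ with $U>t$ at smaller radii and $U<t$ at larger radii. On this annulus,

$$-\partial_RU=(1+o(1))(p-w)Mr\sqrt N=(1+o(1))\,Ms^2/\sqrt\pi.$$

Hence $S=\{|x|<R(\hat x)\}$ for some function $R$ on the unit sphere.

Let $d=1_S-1_{-S}$. For a unit vector $\omega$, let $h(\omega)$ be the probability that $|G|$ lies between $R(\omega)$ and $R(-\omega)$. The density of $|G|$ is at most $(1+o(1))/\sqrt\pi$. So on the corresponding segment of the ray through $\omega$,

$$d\cdot Td=|U(x)-t|+|U(-x)-t|\ge(1-o(1))\frac{Ms^2}{\sqrt\pi}\,|R(\omega)-R(-\omega)|\ge(1-o(1))\,Ms^2h(\omega).$$

Integrating, with norms taken for the uniform probability on the sphere,

$$Q(d)\ge(\tau-o(1))\,Mr\,\|h\|_2^2.\tag{A-10}$$

On the other hand, $d$ is odd, so

$$Q(d)=\iint e^{-(|x|^2+|y|^2)/2\sigma^2}\sinh(x\cdot y/\sigma^2)\,d(x)\,d(y)\,d\mu\,d\mu.$$

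On the annulus the exponential factor is $(1+o(1))M$. The linear term of $\sinh$ contributes

$$\sigma^{-2}\Big|\int x\,e^{-|x|^2/2\sigma^2}d(x)\,d\mu\Big|^2\le(1+o(1))\,rNM\sup_{|v|=1}\Big(\int|v\cdot\omega|\,h\,d\omega\Big)^2\le(1+o(1))\,Mr\,\|h\|_2^2.$$

The remainder contributes at most $C\iint|\omega\cdot\omega'|^3h(\omega)h(\omega')\,d\omega\,d\omega'$. By the Schur test this is at most $CN^{-3/2}\|h\|_2^2$.

Since $\tau>1$, comparison with (A-10) forces $h=0$ for large $N$. Thus $S=-S$ and $m=0$. By Lemma 1, $U$ is radial, so $R$ is constant. This completes part (a).

**Exact half-space for $\tau<1$:** Take $\tilde m$ along $e_1$, so that $H=\{\xi_1>0\}$. Put

$$d=1_S-1_H,\qquad a=\int d\,d\mu,\qquad D=2\,\mathbf E\big[\,|d|\,|\Phi(\xi_1)-\tfrac12|\,\big].$$

Apply (A-2) with base set $H$. Its level is 0, and its function is $f\cdot\big(\Phi(r\xi_1/\sqrt{1-r^2})-\frac12\big)$. We have $d\cdot\xi_1\le0$. By concavity of $\Phi$ on $[0,\infty)$, we also have $|\Phi(r\xi_1)-\frac12|\ge r|\Phi(\xi_1)-\frac12|$. So $F(S)\ge F(H)$ implies

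$$rD\le(a-\mathbf Ed)^2+\frac JM\,a^2+rW_1(d)+\sum_{j\ge2}r^jW_j(d).\tag{A-11}$$

Define two functions of the remaining coordinates $\xi_\perp$:

$$h=\int d\,\varphi(\xi_1)\,d\xi_1,\qquad\bar h=\int|d|\,e^{\xi_1^2/5}\varphi(\xi_1)\,d\xi_1.$$

Every $E\subset(0,\infty)$ satisfies

$$\Big(\int_E\varphi\Big)^2=2\int_E\varphi(x)\int_{E\cap(0,x)}\varphi(y)\,dy\,dx\le2\int_E(\Phi-\tfrac12)\,\varphi.$$

Since $d$ has opposite signs on the two half-lines, this gives $\mathbf Eh^2\le D$. Using the same inequality on $|\xi_1|\le1$ and Cauchy–Schwarz on $|\xi_1|>1$ gives $\mathbf E\bar h^2\le CD$. We now bound the terms of (A-11).

*Degrees $j\ge2$.* Let $P'$ be the Ornstein–Uhlenbeck operator with correlation $\frac12$ acting on $\xi_1$ alone. Its Mehler kernel is at most $Ce^{(\xi_1^2+\xi_1'^2)/6}$. Hence

$$\sum_{j\ge2}r^jW_j(d)\le4r^2\sum_j2^{-j}W_j(d)\le4r^2\,\mathbf E[d\,P'd]\le Cr^2\,\mathbf E\bar h^2\le Cr^2D.$$

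*Degree 1.* The $\gamma$-barycenters of $S$ and $H$ both lie along $e_1$. By Cauchy–Schwarz and Lemma 3(ii),

$$W_1(d)=\big(\mathbf E|d\,\xi_1|\big)^2\le\frac D2\,\mathbf E\,\frac{|d|\,\xi_1^2}{|\Phi(\xi_1)-\frac12|}=o(D).$$

*The mass terms.* Factor $1/g=q_1(\xi_1)\,q_\perp(\xi_\perp)$, where both factors have mean 1. Then $|q_1-1|\le Cre^{\xi_1^2/5}$ and $\operatorname{Var}q_\perp\le(1+o(1))s^2$. Since $a=\mathbf E[d/g]$ and $\mathbf Ed=\mathbf Eh$,

$$|a-\mathbf Eh|\le|\mathbf E[h(q_\perp-1)]|+Cr\,\mathbf E[\bar hq_\perp]\le(1+o(1))\,s\sqrt{\operatorname{Var}h}+Cr\sqrt D.$$

Insert these bounds and $J/M\sim2r/\pi$ into (A-11), and divide by $r$:

$$D\le\tau\operatorname{Var}h+\tfrac2\pi(\mathbf Eh)^2+o(D)\le\big(\max(\tau,\tfrac2\pi)+o(1)\big)D.$$

So $D=0$ for large $N$, that is, $S=H$. By rotation invariance, every half-space through the origin is optimal. This proves part (b). ∎

## APPENDIX B (proof of Theorem 2)

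Since $k\ge0$, every partition satisfies

$$\sum_iw_iA(S^i)\le M,\tag{B-1}$$

and equality holds for the Gini criterion. Solving for $A(S^0)$ gives

$$L\le\frac M{w_0}+\sum_{i\ge1}\Big(1-\frac{w_i}{w_0}\Big)A(S^i),$$

which rearranges to part (a).

For part (b), let $A_*$ be the second smallest of the values $A(S^i)$. Merge the two clusters with the smallest values. This lowers $L$ by at most $2A_*$ and leaves $K-1$ cells. Let $C$ be the set of means of $h$ over the non-null cells.

Fix $t>0$ such that $E=\{\operatorname{dist}(h,C)\ge t\}$ has positive measure. Divide $E$ according to the cell and to the side of the cell mean on which $h$ lies. One of the resulting pieces $B$ has $\mu(B)\ge\mu(E)/(2K)$.

Let $B'$ be the rest of its cell, and write $h_B$ for the mean of $h$ on $B$. By (2) and (3), splitting off $B$ gains at least

$$\frac{\mu(B)\mu(B')}{\mu(B\cup B')}(h_B-h_{B'})^2=\frac{\mu(B)\mu(B\cup B')}{\mu(B')}(h_B-h_{B\cup B'})^2\ge\mu(B)\,t^2.$$

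We again have $K$ clusters, so optimality gives $t^2\mu(E)/(2K)\le2A_*$. Taking the supremum over $t$ yields $A_*\ge\Delta(h)/(4K)$. The mean of $f$ on a cluster $S$ is at least $A(S)$, because $k\ge0$. The mass bound follows from (B-1). ∎

## APPENDIX C (proof of Theorem 3 and Corollary 1)

Put $u=\sigma^{-2}\le u_0:=\sigma_0^{-2}$. Let $T_1$ be the one-dimensional operator, $\lambda$ its top eigenvalue, and $M_1=\langle1,T_11\rangle$. Then $M=M_1^N$, and $T$ has top eigenvalue $\lambda^N$ with eigenfunction $\Psi(x)=\prod_j\psi(x_j)$. Let $\nu_1=\psi^2\mu_1$ and $\nu=\Psi^2\mu$. Constants may depend on $\mu_1$, $\sigma_0$ and $K$. Expectations are under $\mu_1$ or $\mu$.

**Lemma 4.** *Uniformly for $0<u\le u_0$,*

$$e^{-u}\le\lambda\le1,\qquad\psi\le e^u,\qquad|\log\psi(x)|\le Cu(1+x^2),$$

$$I\asymp u^2,\qquad\operatorname{Var}_{\nu_1}(\log\psi^2)\asymp u^2,\qquad\lambda/M_1\ge1+cu^2.$$

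*As $u\to0$, we have $u^{-1}\log\psi(x)\to(1-x^2)/2$ for every $x$.*

*Proof.* Jensen's inequality gives $1\ge\lambda\ge M_1\ge e^{-u}$. From $\lambda\psi=T_1\psi\le1$ we get $\psi\le e^u$, and hence $\mathbf E\psi\ge e^{-u}$. Jensen's inequality for the probability measure $\psi\mu_1/\mathbf E\psi$ then gives

$$\psi(x)\ge T_1\psi(x)\ge\exp\big(-u-\tfrac12ue^{2u}(1+x^2)\big).$$

This proves the first line, and shows that $\mathbf E\psi=1-\frac12\mathbf E(\psi-1)^2=1-O(u^2)$.

As $u\to0$, dominated convergence gives $\lambda\psi(x)=1-\frac u2(1+x^2)+o(u)$. Integrating in $x$ gives $\lambda=1-u+o(u)$, and the pointwise limit follows. Dominated convergence now yields

$$I=\mathbf E[\psi^2\log\psi^2-\psi^2+1]\sim\frac{\kappa u^2}2,\qquad\operatorname{Var}_{\nu_1}(\log\psi^2)\sim\kappa u^2,\qquad\operatorname{Var}(T_11)\sim\frac{\kappa u^2}4.$$

The kernel is positive, so $\lambda$ is simple by Jentzsch's theorem. These three quantities are therefore continuous in $u$. They are also positive for $u>0$. Otherwise the positive analytic function $T_11$, which vanishes at infinity, would be constant on a set of positive Lebesgue measure. So all three are $\asymp u^2$. Finally,

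$$\lambda/M_1\ge\mathbf E(T_11)^2/M_1^2\ge1+\operatorname{Var}(T_11).\qquad∎$$

**Lemma 5.** *There is $\theta>0$, independent of $N$ and $u\le u_0$, such that every set $B$ satisfies $Q(1_B)\le\lambda^N\mu(B)\,\nu(B)^\theta$.*

*Proof.* We follow Glimm's principle [7] that a spectral gap and an $L^2\to L^p$ bound give hypercontractivity. Let $P_1v=T_1(\psi v)/(\lambda\psi)$, a self-adjoint Markov operator on $L^2(\nu_1)$. Let $\Pi$ denote the $\nu_1$-mean.

Simplicity of $\lambda$ and continuity on $[0,u_0]$ give $\|P_1-\Pi\|_{2\to2}\le1-c$. Also $|P_1v|\le\|v\|_2/(\lambda\psi)$. By Lemma 4 and sub-Gaussianity, it follows that $\|P_1-\Pi\|_{2\to p_0}\le C$ for some $p_0>2$. Interpolation gives a fixed $p>2$ with $(p-1)\|P_1-\Pi\|_{2\to p}^2\le1$.

For $p\ge2$ one has $\|v\|_p^2\le(\Pi v)^2+(p-1)\|v-\Pi v\|_p^2$, see [13]. Applied to $P_1v$, this gives $\|P_1\|_{2\to p}\le1$. The bound passes to $P_1^{\otimes N}$ by Minkowski's inequality.

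Take $v=1_B/\Psi$, so that $\|v\|_{L^2(\nu)}^2=\mu(B)$. With $p'$ the conjugate exponent, Hölder's inequality gives

$$\lambda^{-N}Q(1_B)=\langle v,P_1^{\otimes N}v\rangle_\nu\le\|v\|_{p'}\|v\|_2\le\nu(B)^{1/2-1/p}\mu(B).\qquad∎$$

**Proof of part (a):** Put $D=u\sqrt N\to\infty$ and $\ell=\log\Psi^2$. Under $\nu$, the variable $\ell$ is a sum of i.i.d. terms with sub-exponential norm $O(u)$. Its mean is $NI\asymp D^2$ and its variance is $\asymp D^2$. By the Berry–Esseen theorem, each of the windows

$$B_j=\{2jD\le\ell-NI\le(2j+1)D\},\qquad j=1,\dots,K,$$

has $\nu(B_j)\ge c$.

On $B_j$ we have $a_j\le\Psi\le a_je^{D/2}$, where $a_j=e^{NI/2+jD}$. For large $N$ the $K$ intervals $[a_j/2,\,2a_je^{D/2}]$ are disjoint, so any set of $K-1$ points misses one of them. On the corresponding window, $\Psi$ is at distance at least $a_j/2$ from that set, and $\mu(B_j)\ge ca_j^{-2}e^{-D}$. The function $h=\lambda^{N/2}\Psi$ has unit $\mathcal H$-norm, and we have shown that

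$$\Delta(h)\ge c\lambda^Ne^{-D}\ge e^{cD^2}M\tag{C-1}$$

for large $N$, where the last step uses Lemma 4. By Theorem 2(b), all clusters but one satisfy $A(S)\ge\lambda^Ne^{-O(D)}$ and have the stated mean of $f$.

Fix such a cluster, of mass $w$, and fix $\varepsilon>0$. Let $E=\{|\ell-NI|\le\varepsilon NI\}$. Bernstein's inequality gives $\nu(E^c)\le2e^{-c_\varepsilon D^2}$. By Lemma 5,

$$w\lambda^Ne^{-O(D)}\le2Q(1_{S\cap E})+2Q(1_{S\setminus E})\le2\lambda^N\big[\mu(S\cap E)\,\nu(S\cap E)^\theta+w\,\nu(E^c)^\theta\big].$$

The last term is negligible. Hence both $\mu(S\cap E)/w$ and $\nu(S\cap E)$ lie between $e^{-O(D)}$ and 1. Since $d\mu/d\nu=e^{-\ell}$, the definition of $E$ gives

$$|\log w+NI|\le\varepsilon NI+O(D).$$

As $D=o(NI)$ and $\varepsilon$ is arbitrary, part (a) follows. ∎

**Proof of part (b):** Now $u\to0$, and $u=o(s^2)$ because $\sigma^2=o(N)$. The trace of $T_1$ is 1, so its second eigenvalue is at most $1-\lambda\le u$. Thus $T$ differs from $\lambda^N\Psi\otimes\Psi$ by at most $\lambda^{N-1}u$ in operator norm.

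Put $Y_N=(\Psi-1)/s$, and let $c_i$ be its mean on $S^i$, chosen arbitrarily if $S^i$ is null. Uniformly over partitions,

$$\lambda^{-N}L=1-s^2V+o(s^2),\qquad V=\sum_i\int_{S^i}(Y_N-c_i)^2\,d\mu.\tag{C-2}$$

Lemma 4 and $\mathbf E\psi^2=1$ give $\mathbf E\log\psi\sim-\kappa u^2/4$ and $1-\mathbf E\psi\sim\kappa u^2/8$. The pointwise limit in Lemma 4 also holds in $L^2(\mu_1)$, by domination. Summing over coordinates,

$$\log\Psi=-sZ_N-s^2+o_{\mathbf P}(s),\qquad\mathbf E\Psi=e^{-(1+o(1))s^2/2}.$$

Define $y(z)=(e^{-s_*z-s_*^2}-1)/s_*$, or $y(z)=-z$ if $s_*=0$. Then $Y_N-y(Z_N)\to0$ in probability, and

$$\mathbf EY_N^2=(2-2\,\mathbf E\Psi)/s^2\to\mathbf E\,y(Z)^2.$$

So $Y_N\to y(Z)$ in law, with uniformly integrable squares.

We finish with the usual consistency argument for K-means [12]. Let $e_K$ be the optimal K-means error of $y(Z)$. Since $y(Z)$ has infinite support, $e_K<e_{K-1}$. By (C-2), optimal partitions satisfy $\limsup V\le e_K$.

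Pass to a subsequence along which each $c_i$ converges in $[-\infty,\infty]$. By Fatou's lemma, the finite limits form a set of centers with error at most $e_K$. Hence all $K$ limits are finite, distinct and optimal, and each of their Voronoi cells has positive probability.

It also follows that $V-\mathbf E\min_i(Y_N-c_i)^2\to0$. Since $y(Z)$ has no atoms, all but $o(1)$ of the mass is assigned to its nearest center. As $y$ is strictly monotone, the limiting cells are intervals in $Z_N$. ∎

**Proof of Corollary 1:** Choose the mixture component with the largest value of $M$. By convexity of $Q$, the value of $M$ for the mixture is no larger. Take the function $h$ of (C-1) for this component, absorbing its scale factor into $\sigma$. The norm $\|h\|_{\mathcal H}=1$ does not depend on the data distribution. Passing from the component to the mixture leaves $\Delta(h)$ at least as large as the component's weight times its previous value. Theorem 2(b) now bounds the total mass of $K-1$ clusters by $Ce^{-cN/\sigma^4}$, and $C$ is absorbed by decreasing $c$. ∎
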